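# Optimal Convergence Rates of Empirical Risk Minimizers in Classification with Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary classification on $[0,1]^d$ when the conditional class probability belongs to a compositional class with entropy exponent $\rho$. The noise condition, with exponent $s$, is that of Audibert and Tsybakov, which allows *ties*: the conditional probability may equal $1/2$ on a set of positive measure. Zhang, Shi and Zhou noticed a gap in the classical analysis of empirical risk minimization (ERM) under this condition, and left the optimal rate open. We show that the minimax rate is still $n^{-(1+s)/(2+s+\rho)}$, but that ERM with the 0-1 loss cannot attain it over any hypothesis class. When the compositions have enough inputs, width and depth, the best rate of ERM over all classes is exactly
$$n^{-\frac{1+s}{2+3s/2+\rho}}.$$
We also find the best rate for every bound on the VC dimension. Classes of the customary size converge more slowly than $n^{-1/2}$, so the sieve theorem of Audibert and Tsybakov is false. Finally, hinge-loss ReLU networks that are optimal without ties can lose a power of $n$, while truncated networks trained with the logistic loss remain optimal up to a logarithmic factor.

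## 1 Introduction

This paper concerns classification when the two labels may be equally likely on a set of positive probability.

Let $P$ be a distribution on $[0,1]^d\times\{-1,1\}$ with marginal $P_X$ and conditional class probability (CCP) function $\eta_P(x)=P(\{1\}\mid x)$. Put $f_P=2\eta_P-1$. The excess 0-1 risk of a function $f$ is
$$\mathcal E_P(f)=\mathbb E\big[|f_P(X)|\,\mathbf 1\{\operatorname{sgn}f(X)\ne\operatorname{sgn}f_P(X)\}\big].$$
We observe an i.i.d. sample $(X_i,Y_i)_{i=1}^n$ from $P$. A *hypothesis class* $\mathcal F$ is a nonempty set of Borel maps into $\{-1,1\}$. It may depend on $n$ and on the model, but not on the sample. A *0-1 ERM over $\mathcal F$* is any estimator satisfying
$$\hat f_n\in\operatorname*{arg\,min}_{f\in\mathcal F}\sum_{i=1}^n\mathbf 1\{f(X_i)\neq Y_i\}.\tag{1}$$
The choice among minimizers may be randomized and may use the data in any way.

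Fast rates come from a noise condition, which is used in two forms. For all $t\in(0,\tau]$ one requires either
$$P_X(|f_P|\le t)\le\alpha t^s\tag{2}$$
as in [14], or
$$P_X(0<|f_P|\le t)\le\alpha t^s\tag{3}$$
as in [1]. Condition (3) puts no restriction on the set of *ties* $\{f_P=0\}$. This looks harmless, since the prediction at a tie does not affect the risk.

We work in the model of Zhang, Shi and Zhou [17]. The CCP function belongs to a class $\mathcal G$ of compositions of $q+1$ maps of width $K$. Each component is a maximum of coordinates or a Hölder-$\beta$ function of $d_*$ variables with norm at most $r$ (see Appendix A). Write
$$\beta_*=\beta(1\wedge\beta)^q,\qquad \rho=d_*/\beta_*.$$
Let $\mathcal P$ be the set of distributions that satisfy (3) and have $\eta_P\in\mathcal G$. Let $\mathcal P_\Lambda\subset\mathcal P$ consist of those whose marginal has a Lebesgue density bounded by $\Lambda$.

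Under (2), it is proved in [17] that the minimax rate is
$$n^{-\frac{1+s}{2+s+\rho}}.\tag{4}$$
It is attained by ERM over the signs of a net and, up to logarithms, by hinge-loss ReLU networks. For Hölder classes the network result goes back to [9]. Under (3), Theorem 4.2 of Audibert and Tsybakov [1] asserts the rate (4) for ERM over a net of any class with uniform entropy $O(\varepsilon^{-\rho})$. Theorem 1 of [8] asserts an exponential version. Section 4 of [17] observes that one step in [1] is unjustified when ties occur, and conjectures that (4) is nevertheless the minimax rate over $\mathcal P$.

We prove this conjecture, and we show that the gap cannot be closed: with ties, rule (1) misses the minimax rate whichever class is used. Classical examples of suboptimal ERM concern a specified class, such as a model with large entropy [3] or an unfavourable dictionary [10]. Here the statistician chooses the class with full knowledge of the model.

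Our contributions are the following.

- Theorems 4 and 5, the main results, determine the best rate of ERM over all hypothesis classes. Ties replace $s$ by $3s/2$ in the denominator of (4). The resulting exponent is always below $2/3$, while the minimax exponent can be arbitrarily close to $1$.
- Theorem 6 gives the best rate for every bound on the VC dimension. It disproves [1, Theorem 4.2] and [8, Theorem 1] for every choice of the net, even for bounded densities.
- Theorem 3 shows that (4) remains the minimax rate, and that logistic-loss networks attain it up to logarithms. Theorem 7 shows that the hinge-loss networks of [17] in general do not.

Section 2 contains two oracle inequalities. Sections 3 and 4 give the upper and lower bounds, and Section 5 concludes. Definitions and quoted results are in Appendix A, and proofs are in Appendix B.

### 1.1 Conventions and Notations

We set $\operatorname{sgn}0=1$, $t_+=t\vee0$ and $T_F(t)=(-F)\vee(t\wedge F)$. The covering number in the uniform norm is $\mathcal N(\cdot,\varepsilon)$. A *fair sign* is uniform on $\{-1,1\}$. For a loss $\phi$, a $\phi$-ERM minimizes $\sum_i\phi(Y_if(X_i))$. The hinge loss is $(1-t)_+$ and the logistic loss is $\log(1+e^{-t})$.

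The relations $\lesssim,\gtrsim,\asymp$ hold for all large $n$. Their constants and thresholds depend only on the model parameters, and never on the hypothesis class. Estimators and suprema are assumed measurable.

## 2 Two Oracle Inequalities

With ties, the variance of a difference of 0-1 losses is no longer controlled by the excess risk. We give two substitutes for this control. The noise enters through
$$\omega_P(t)=\mathbb E\big[|f_P(X)|\mathbf 1\{|f_P(X)|\le t\}\big].$$
If (3) holds with $s<\infty$, then $\omega_P(t)\le(\alpha\vee\tau^{-s})t^{1+s}$ for all $t>0$.

**Theorem 1.** *Let $F\in(0,1]$, let $\mathcal C$ be a class of $[-F,F]$-valued functions, and put $W=3\vee\mathcal N(\mathcal C,1/n)$. Suppose that $T_F\circ(g-T_F\circ g)\in\mathcal C$ for some $g$ with $|g-f_P|\le F$ almost surely. Then every logistic ERM over $\mathcal C$ satisfies*
$$\mathbb E\,\mathcal E_P(\hat f_n)\le5\,\omega_P(3F)+\frac{1700\log W}{nF}.$$

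The logistic loss charges for a nonzero output at a tie, so the output $0$ acts as an abstention. The idea that abstention supplies strong convexity, and hence a remainder of this form, appears in Bousquet and Zhivotovskiy [4]; see also [7]. Our proof uses the surrogate-function inequality of [17].

The second inequality concerns (1) itself and uses decision lists [11]. Let $\mathcal A$ be a finite set of Borel maps into $\{-1,0,1\}$. For $\mathbf g=(g_1,\dots,g_B)\in\mathcal A^B$, let $D_{\mathbf g}(x)$ and $D'_{\mathbf g}(x)$ be the first and second nonzero terms of
$$g_1(x),\ \dots,\ g_B(x),\ 1,\ 1.$$
Put $\mathcal L_B(\mathcal A)=\{D_{\mathbf g}:\mathbf g\in\mathcal A^B\}$. Let $e^H$ be an upper bound on the number of distinct pairs $(D_{\mathbf g},D'_{\mathbf g})$. One may always take $H=B\log\#\mathcal A$.

**Theorem 2.** *Let $\gamma\in(0,1]$, and let $g\in\mathcal A$ satisfy $gf_P\ge\gamma$ almost surely on $\{g\ne0\}$. Then every 0-1 ERM over $\mathcal L_B(\mathcal A)$ satisfies*
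$$\mathbb E\,\mathcal E_P(\hat f_n)\le5\,\mathbb E\big[|f_P(X)|\mathbf 1\{g(X)=0\}\big]+\frac{4H}{n\gamma}+\frac4B\sqrt{\frac{2H}n}.$$

The last term *decreases* as the lists grow. The minimizer may spend its rules on the noise at the ties. In a long list, however, the least useful rule gains little and can be exchanged for $g$.

## 3 Generalization Upper Bounds

**Theorem 3.** *(i) For every $s\in[0,\infty]$ there are finite classes over which every logistic ERM satisfies*
$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_P(\hat f_n)\lesssim n^{-\frac{1+s}{2+s+\rho}}.$$
*The exponent is read as $1$ when $s=\infty$.*

*(ii) Let $s<\infty$ and $F=((\log n)^3/n)^{1/(2+s+\rho)}$. For suitable $G\asymp\log n$, $N\asymp F^{-\rho}$ and $S\asymp F^{-\rho}\log n$, every logistic ERM over the truncated ReLU networks $T_F\circ\mathcal F^{\mathbf{NN}}(G,N,S,2)$ satisfies $\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_P(\hat f_n)\lesssim F^{1+s}$.*

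Part (i) is the bound conjectured in [17]. Suppose that $\Lambda>1$, that $r$ is large, and that $\alpha\ge1$ or $\tau<1$. Then [17, Theorem 5] gives the lower bound (4) for all estimators, already under (2). Hence (4) is the minimax rate over both $\mathcal P$ and $\mathcal P_\Lambda$. The proof of (i) uses only the entropy of $\mathcal G$, so it also confirms the minimax rate stated in [1] for Hölder classes with bounded density.

We now turn to the 0-1 loss. For $V\ge1$ define
$$\Psi_n(V)=V^{-\frac{1+s}\rho}+(nV)^{-\frac{1+s}{2(1+s+\rho)}}+n^{-\frac{1+s}{2+3s/2+\rho}},\tag{5}$$
$$V_-=n^{\frac\rho{2+2s+\rho}},\qquad V_+=n^{\frac{\rho+s/2}{2+3s/2+\rho}}.$$
The three terms of (5) dominate for $V\le V_-$, for $V_-\le V\le V_+$ and for $V\ge V_+$, respectively.

**Theorem 4.** *Let $s<\infty$.*

*(i) For every $V\ge1$ there is a class $\mathcal F$ with $\log_2\#\mathcal F\le V$ over which every 0-1 ERM satisfies $\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_P(\hat f_n)\lesssim\Psi_n(V)$.*

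*(ii) If $\beta\le1$, there is also a class over which every 0-1 ERM satisfies $\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_P(\hat f_n)\lesssim n^{-(1+s)/(2+s+d/\beta_*)}$.*

Part (i) again holds for any model with uniform entropy $O(\varepsilon^{-\rho})$.

## 4 Lower Rates for Empirical Risk Minimizers

Throughout this section we assume
$$0<s<\infty,\quad d_*\ge2,\quad q\ge1,\quad m:=\min\{d-d_*,\,K-d_*,\,2^{q-1}\}\ge1,\quad r\ge r_0,\tag{6}$$
where $r_0=r_0(d_*,\beta,q)$ comes from Lemma B.1. The constants $\alpha,\tau>0$ are arbitrary. The hard distributions use no maximum components. Put
$$\kappa=\begin{cases}m/\beta_*,&\beta\le1,\\ m/(2\beta^2),&\beta>1,\end{cases}\qquad\theta=\min\{s/2,\kappa\}>0.$$
In particular, $\theta=s/2$ whenever $m\ge s(1\vee\beta)^2$. The best risk available to ERM is
$$\mathfrak E_n(\mathcal P)=\inf_{\mathcal F}\ \inf_{\hat f_n\text{ satisfying (1)}}\ \sup_{P\in\mathcal P}\mathbb E\,\mathcal E_P(\hat f_n).$$
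We write $\mathfrak E_{n,V}$ when the first infimum is restricted to classes of VC dimension at most $V$.

**Theorem 5.** *Under (6),*
$$\mathfrak E_n(\mathcal P)\gtrsim n^{-\frac{1+s}{2+s+\rho+\theta}}.$$
*This bound is sharp if $\kappa\ge s/2$, in which case*
$$\mathfrak E_n(\mathcal P)\asymp n^{-\frac{1+s}{2+3s/2+\rho}}.$$
*It is also sharp, for every $s$, if $\beta\le1$ and $m=d-d_*$.*

The mechanism is as follows. A composition can place its signal on any one of polynomially many blocks of the input space and leave ties on the others. Label noise on a heavy block of ties pulls on (1) more strongly than the signal on a light block. A class that follows the signal in every block must therefore fit noise in all blocks at once. Such a class overfits when the Bayes rule is constant.

Theorem 5 applies to the estimator of [17, Theorem 4], since the hinge and 0-1 losses are proportional on $\{-1,1\}$-valued functions. It also applies when $\hat f_n$ minimizes the empirical hinge risk of $T_1\circ f$ over a class closed under $f\mapsto af+b$, $a>0$ (see Appendix B.5). This covers truncated networks of any architecture with an unconstrained affine output layer.

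The proof uses marginals with atoms. This is unavoidable for a statement about all classes and all minimizers. Without atoms, any classifier becomes an ERM over all Borel maps after its values at the sample points are changed. For classes of moderate size, atoms are not needed.

**Theorem 6.** *Assume (6) and $\kappa\ge s/2$. Uniformly in $V\ge1$,*
$$\mathfrak E_{n,V}(\mathcal P)\asymp\Psi_n(V).$$
*If $V\le V_+$, the same holds for $\mathcal P_\Lambda$ with $\Lambda\ge\Lambda_0:=2\cdot8^{d_*}(2m)^m$. In that range the lower bound persists when any nonnegative, data-independent penalty is added to (1).*

Thus ERM can beat $n^{-1/2}$ only if $s>2\rho$ and $V\gg n^{\rho/(1+s)}$. The minimax rate beats $n^{-1/2}$ as soon as $s>\rho$.

The estimators in [1, Theorem 4.2] (with $p=\infty$) and [8, Theorem 1] are 0-1 ERMs over classes of log-cardinality $O(n^{\rho/(2+s+\rho)})$. By Theorem 6, their worst-case risk on $\mathcal P_{\Lambda_0}$ exceeds both (4) and $n^{-1/2}$ by a power of $n$. Both statements are therefore false. In [8] the faulty step is Proposition 1, whose inequality fails for subsets of the ties.

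For example, take $d=K=4$, $d_*=q=2$, $\beta=1$ and $s=4$. The exact rates are:

| Procedure | Rate |
|---|---|
| Best estimator | $n^{-5/8}$ |
| Best ERM over any class | $n^{-1/2}$ |
| Best ERM with the customary size $V\asymp n^{1/4}$ | $n^{-25/56}$ |

The networks of [17] are not truncated, so they need a separate argument.

**Theorem 7.** *Assume (6) and $\rho<\min\{1/2,\kappa\}$. Let $\mathcal C_n$ be classes of real functions that are closed under multiplication by numbers in $[0,1]$. Suppose that $\operatorname{sgn}\circ\,\mathcal C_n$ has VC dimension at most $n^{\rho/(2+s+\rho)+o(1)}$. Then, for every $\delta>0$ and all large $n$, every hinge ERM over $\mathcal C_n$ satisfies*
$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_P(\hat f_n)\ge n^{-\frac12-\frac{\rho}{2(2+s+\rho)}-\delta}.$$
*This applies to the network classes prescribed for [17, Theorem 2].*

For $s>2\rho$ this is polynomially slower than (4). As $s\to\infty$ the exponent tends to $1/2$, up to $\delta$, whereas without ties the same networks achieve an exponent tending to $1$.

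## 5 Conclusion and Future Work

Ties leave the minimax rate of compositional classification unchanged, but they cost every 0-1 empirical risk minimizer a power of $n$. When $\kappa\ge s/2$, the best hypothesis class is polynomially larger, in VC dimension, than the usual net of the model.

Some cases remain open. When $\beta>1$ and $\kappa<s/2$, we prove a polynomial loss but do not find its exact size. Our lower bounds do not cover plain Hölder classes. Theorem 7 treats untruncated hinge-loss networks only for small $\rho$ and up to the customary size.

## Appendix A Definitions and Quoted Results

The Hölder-$\beta$ norm is the largest uniform norm of the derivatives of order less than $\beta$, plus the largest Hölder seminorm, with exponent $\beta+1-\lceil\beta\rceil$, of those of order $\lceil\beta\rceil-1$.

Let $d_*\le d\wedge K$. The class $\mathcal G=\mathcal G_d^{\mathbf{CHOM}}(q,K,d_\star,d_*,\beta,r)$ of [17] consists of the maps $h_q\circ\dots\circ h_0$ on $[0,1]^d$ with the following properties. All intermediate spaces are $[0,1]^K$, and $h_q$ is real-valued. Each component of each $h_i$ is either a maximum of at most $d_\star$ inputs, or a function of at most $d_*$ inputs with Hölder-$\beta$ norm at most $r$.

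The class $\mathcal F^{\mathbf{NN}}(G,N,S,b)$ consists of the ReLU networks with depth at most $G$, width at most $N$, and at most $S$ nonzero parameters, each bounded by $b$ in absolute value.

We use five known facts.

**(F1)** [17, Lemma B.4] For $\varepsilon\le1$, $\log\mathcal N(\mathcal G,\varepsilon)\lesssim\varepsilon^{-\rho}$. Hence, for $\gamma\le1$, the class $2\mathcal G-1$ has a uniform $\gamma$-net $\mathcal W_\gamma$ with $\log\#\mathcal W_\gamma\le A\gamma^{-\rho}$, where $A\ge1$ is a constant.

**(F2)** [16, Lemma C.14 and Theorem A.1] For $\varepsilon\le1/2$, each $\eta\in\mathcal G$ is within uniform distance $\varepsilon/2$ of a member of $\mathcal F^{\mathbf{NN}}(C\log\frac1\varepsilon,\,C\varepsilon^{-\rho},\,C\varepsilon^{-\rho}\log\frac1\varepsilon,\,1)$. Moreover, for $b\ge1$,
$$\log\mathcal N\big(\mathcal F^{\mathbf{NN}}(G,N,S,b),\tfrac1n\big)\le(S+Gd+1)(2G+5)\log\big((1+(N\vee d))\,b\,(2G+2)\,n\big).$$

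**(F3)** [17, Theorem 1, special case] Let $\mathcal C$ be uniformly bounded and let $\phi\ge0$ be 1-Lipschitz. Suppose that $\psi(x,y)$ and all $\phi(yf(x))$, $f\in\mathcal C$, lie in $[0,2]$. Put $\mathcal D(f)=\mathbb E[\phi(Yf(X))-\psi(X,Y)]$. If $\Gamma>0$ and $\mathbb E[(\phi(Yf(X))-\psi(X,Y))^2]\le\Gamma\mathcal D(f)$ on $\mathcal C$, then a $\phi$-ERM satisfies
$$\mathbb E\,\mathcal D(\hat f_n)\le2\inf_{\mathcal C}\mathcal D+\frac{3+32(1+\Gamma)\log W}n,\qquad W=3\vee\mathcal N(\mathcal C,1/n).$$

**(F4)** (Dudley's bound; see [15, Example 5.24].) There is an absolute constant $C_0\ge1$ with the following property. If $\mathcal F$ has VC dimension at most $V\ge1$, then for any points $x_i$ and independent fair signs $\epsilon_i$,
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i\le M}\epsilon_if(x_i)\Big|\le C_0\sqrt{VM}.$$

**(F5)** [2] The signs of the ReLU networks with a fixed graph, $S$ parameters and $G$ layers form a class of VC dimension $O(SG\log S)$.

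## Appendix B Proofs of Main Results

### B.1 Proof of Theorem 1

Let $L(t)=\log(2\cosh(t/2))$. The conditional logistic risk at $x$ is $C_x(t)=L(t)-tf_P(x)/2$, and $1/6\le L''\le1/4$ on $[-1,1]$. The minimizer of $C_x$ on $[-F,F]$ is $f^*(x)=T_F(2\operatorname{artanh}f_P(x))$. By strong convexity,
$$C_x(t)-C_x(f^*(x))\ge(t-f^*(x))^2/12\qquad(|t|\le F).$$
Hence (F3) applies with $\psi(x,y)=\phi(yf^*(x))$ and $\Gamma=12$.

Put $\Delta(x)=C_x(0)-C_x(f^*(x))$. Since $0\le L(t)-L(0)\le t^2/8$,
$$F|f_P|/2-F^2/8\le\Delta\le F|f_P|/2.$$
Where $f$ has the wrong sign, convexity gives $C_x(f(x))-C_x(f^*(x))\ge\Delta(x)$. This is at least $F|f_P(x)|/4$ when $|f_P(x)|>F$. Therefore
$$\mathcal E_P(f)\le\omega_P(F)+4\mathcal D(f)/F.$$

The function $g-T_F\circ g$ lies between $0$ and $f_P$. So $f_0=T_F\circ(g-T_F\circ g)$ lies between $0$ and $f^*$, and it equals $f^*$ where $|f_P|\ge3F$. By convexity, $\mathcal D(f_0)\le F\omega_P(3F)/2$. Now (F3) gives $\mathbb E\,\mathcal D(\hat f_n)\le F\omega_P(3F)+419(\log W)/n$, and the theorem follows. ∎

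### B.2 Proof of Theorem 2

Write $P_n$ for the empirical mean and $a=\mathbb E[|f_P(X)|\mathbf 1\{g(X)=0\}]$. For $D\in\mathcal L_B(\mathcal A)$ put
$$Z_D=Yg(X)\mathbf 1\{D(X)=-g(X)\},\qquad e(D)=\mathbb EZ_D.$$
Then $\mathcal E_P(D)\le a+e(D)$. On $\{D=-g\}$, Hoeffding's lemma and $|f_P|\ge\gamma$ give
$$\mathbb E[e^{-\gamma Z_D}\mid X]\le e^{-\gamma|f_P|+\gamma^2/2}\le e^{-\gamma|f_P|/2}\le1-\gamma|f_P|/4.$$
Thus $\mathbb E\exp\{n\gamma(e(D)/4-P_nZ_D)\}\le1$. Summing over $D$ and using Jensen's inequality,
$$\mathbb E\max_D\big[e(D)/4-P_nZ_D\big]\le H/(n\gamma).\tag{B.1}$$

Let $\hat f_n=D_{\mathbf g}$, and let $D^{(i)}$ be the classifier of the list with $g_i$ deleted. This deletion matters at $x$ only if $g_i(x)$ is the first nonzero term, and then the value becomes $D'_{\mathbf g}(x)$. Hence
$$\sum_{i=1}^B(D_{\mathbf g}-D^{(i)})=D_{\mathbf g}-D'_{\mathbf g}.$$
Placing $g$ in front of the shortened list gives $g+\mathbf 1\{g=0\}D^{(i)}$, which belongs to $\mathcal L_B(\mathcal A)$. The ERM maximizes $P_n[Yf(X)]$. Comparing it with the average of these $B$ competitors yields
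$$P_nZ_{\hat f_n}\le\frac1BP_nU_{\mathbf g},\qquad U_{\mathbf g}=\tfrac12Y\,(D_{\mathbf g}-D'_{\mathbf g})(X)\,\mathbf 1\{g(X)=0\}.$$
There are at most $e^H$ variables $U_{\mathbf g}$. Each lies in $[-1,1]$ and has mean at most $a$. Hoeffding's maximal inequality gives $\mathbb E\max P_nU_{\mathbf g}\le a+\sqrt{2H/n}$. With (B.1),
$$\mathbb E\,e(\hat f_n)\le\frac{4H}{n\gamma}+\frac4B\Big(a+\sqrt{2H/n}\Big).$$
Adding $a$ proves the theorem. ∎

### B.3 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* For (i), apply Theorem 1 to $\mathcal C=\{T_F\circ(w-T_F\circ w):w\in\mathcal W_F\}$. The risk is at most a constant times $\omega_P(3F)+F^{-1-\rho}/n$. Take $F=n^{-1/(2+s+\rho)}$ if $s<\infty$. If $s=\infty$, take $F=(1\wedge\tau)/4$, so that $\omega_P(3F)=0$.

For (ii), take a network $\tilde\eta$ from (F2) with $\varepsilon=F$, and put $g=2\tilde\eta-1$. Then
$$g-T_F\circ g=(2\tilde\eta-1-F)_+-(1-2\tilde\eta-F)_+$$
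is a network of the stated size. By (F2), $\log W\lesssim F^{-\rho}(\log n)^3$. Theorem 1 gives the claim. ∎

*Proof of Theorem 4.* (i) We may assume $V\le V_+$, since $\Psi_n(V)\asymp\Psi_n(V_+)$ for larger $V$. Put
$$\gamma=(2A)^{1/\rho}\max\big\{V^{-1/\rho},(nV)^{-1/(2(1+s+\rho))}\big\},\qquad B=\lfloor V\gamma^\rho/(2A)\rfloor\ge1.$$
If $\gamma>1$, then $\Psi_n(V)\gtrsim1$ and a one-element class suffices. Otherwise let
$$\mathcal A=\{\operatorname{sgn}(w)\mathbf 1\{|w|>2\gamma\}:w\in\mathcal W_\gamma\},\qquad\mathcal F=\mathcal L_B(\mathcal A).$$
We may take $H=V/2$, so $\log_2\#\mathcal F\le V$. If $|w-f_P|\le\gamma$, the corresponding $g$ has $gf_P\ge\gamma$ on $\{g\ne0\}$, and $|f_P|\le3\gamma$ on $\{g=0\}$. Theorem 2 bounds the risk by a constant times
$$\gamma^{1+s}+\frac V{n\gamma}+\frac{\gamma^{-\rho}}{\sqrt{nV}}.$$
The third term is at most $\gamma^{1+s}$ by the choice of $\gamma$. So is the second, because
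$$V/n\le V_+/n=(nV_+)^{-(2+s)/(2(1+s+\rho))}\le\gamma^{2+s}.$$

(ii) For $\beta\le1$, the members of $\mathcal G$ are Hölder continuous with exponent $\beta_*$ and a common constant. Partition $[0,1]^d$ into $O(\gamma^{-d/\beta_*})$ cubes on which every $f_P$ oscillates by at most $\gamma$. Let $\mathcal A$ consist of all $\{-1,0,1\}$-valued maps that are constant on the cubes. Then $\mathcal L_B(\mathcal A)$ does not depend on $B$, and we may take $H\lesssim\gamma^{-d/\beta_*}$ for all $B$.

Let $g=\operatorname{sgn}f_P$ on the cubes where $|f_P|\ge\gamma$ throughout, and $g=0$ elsewhere. Then $|f_P|\le2\gamma$ on $\{g=0\}$. Let $B\to\infty$ in Theorem 2, and take $\gamma=n^{-1/(2+s+d/\beta_*)}$. ∎

### B.4 Two Lemmas for the Lower Bounds

The first lemma constructs blocks that can be switched on one at a time. This is a block version of the star sets of Hanneke and Yang [6]. The bump functions are standard [13], and amplification across layers for $\beta\le1$ is used in [12, 17].

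**Lemma B.1.** *There is $r_0=r_0(d_*,\beta,q)$ such that the following holds under (6). Let $\gamma\in(0,1]$, and let $R$ be an integer with $2\le R\le2\gamma^{-\kappa/m}$. Put $Q=\lceil\gamma^{-1/\beta_*}\rceil$, $J=Q^{d_*}$ and $B=R^m$. There are disjoint congruent boxes $C_{b,a}\subset[0,1]^d$, $b\le B$, $a\le J$, of total volume $2/\Lambda_0$, and a point $z_0$ outside them, with two properties.*

*(i) For every $b$ and $\sigma\in\{-1,0,1\}^J$, some $[0,1]$-valued $\eta\in\mathcal G$ has $2\eta-1=\gamma\sigma_a$ on $C_{b,a}$ for all $a$, and $2\eta-1=0$ on all other boxes and at $z_0$.*

*(ii) Some $[0,1]$-valued $\eta\in\mathcal G$ has $2\eta-1=\gamma$ on all boxes, and $2\eta(z_0)-1=0$.*

*Proof.* Let $x$ denote the first $d_*$ coordinates and $y$ the next $m$. Put $\ell=1/(16Q)$ and $w=1/(4R)$. Use indices $a\in\{1,\dots,Q\}^{d_*}$ and $b\in\{1,\dots,R\}^m$, and set $v_b=((4b_i-2)w)_{i\le m}$. Define
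$$C_{b,a}=\{\|x-8\ell a\|_\infty\le\ell,\ \|y-v_b\|_\infty\le w/m\},\qquad z_0=(1,\dots,1).$$
The total volume is $8^{-d_*}(2m)^{-m}$, and $x_1\le9/16$ on every box.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For (ii), let the first layer compute $(1+\gamma\chi(3x_1-1))/2$, and let the later layers copy it. For (i), put
$$U(x)=\sum_a\sigma_a\prod_{i\le d_*}\chi(x_i/\ell-8a_i).$$
The summands have disjoint supports. Hence $|U|\le1$, and the derivatives of order $j$ are $O(\ell^{-j})$. Also $U=0$ where $x_1\ge5/8$. Unused components below are set to zero.

*Case $\beta\le1$.* It suffices to realize
$$2\eta-1=\gamma\,U(x)\prod_{i\le m}\chi\big((y_i-v_{b,i})/w\big).$$
Let $\delta_i=\gamma^{\beta^{i-q}}$ for $-1\le i\le q$, so that $\delta_{-1}=\gamma^{1/\beta_*}$, $\delta_i=\delta_{i-1}^\beta$ and $\delta_q=\gamma$. If $|u|\le1$ and $u$ is $(C/\delta_{i-1})$-Lipschitz, then $(1+\delta_iu)/2$ has bounded Hölder-$\beta$ norm, because
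$$\delta_i\min\{2,Ct/\delta_{i-1}\}\le(2\vee C)t^\beta\qquad(t\ge0).$$
Each of the $m+1$ factors $U$ and $\chi((y_i-v_{b,i})/w)$ is $O(1/\delta_{-1})$-Lipschitz. Layer $0$ outputs each factor $u$ in the form $(1+\delta_0u)/2$. Layer $i\ge1$ recovers the factors through $z\mapsto T_1((2z-1)/\delta_{i-1})$ and multiplies them in pairs, keeping any unpaired factor. It outputs each result $u$ as $(1+\delta_iu)/2$. Since $m+1\le2^q$, layer $q$ outputs $\eta$.

*Case $\beta>1$.* Let $e_1$ be the first unit vector and put
$$\varphi(y)=4\ell\,\chi\big(\|y-v_b\|_2^2/w^2\big),\qquad2\eta-1=\gamma\,U\big(x+(\varphi(y)-4\ell)e_1\big).$$
On block $b$ we have $\varphi=4\ell$, so $2\eta-1=\gamma\sigma_a$ on $C_{b,a}$. On the other blocks $\|y-v_b\|_2\ge3w$, so $\varphi=0$. There the first coordinate of $x-4\ell e_1$ is at distance at least $3\ell$ from $8\ell\mathbb Z$, and $U$ vanishes. At $z_0$ the shifted first coordinate is at least $3/4$, so $U$ vanishes too.

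Layers $0,\dots,q-2$ copy $x$ and compute $2^{1-q}\|y-v_b\|_2^2$ by averaging the $m\le2^{q-1}$ squares in pairs, padding with zeros. Layer $q-1$ outputs $(x+\varphi(y)e_1)/2$. If $q=1$, then $m=1$ and layer $0$ does this directly. Layer $q$ is $z\mapsto(1+\gamma U(2z-4\ell e_1))/2$. The Hölder norms in the last two layers are $O(1+\ell R^{2\beta})$ and $O(1+\gamma\ell^{-\beta})$. Both are bounded, since $\ell\asymp\gamma^{1/\beta}$ and $R\le2\gamma^{-1/(2\beta^2)}$.

In both cases the width is at most $d_*+m\le K$. Every component is $[0,1]$-valued and has at most $d_*$ inputs. ∎

Note that $\gamma^{-\rho}\le J\le2^{d_*}\gamma^{-\rho}$. Put $k=BJ$, and choose a probability measure $\mu_{b,a}$ on each box. Let $\mu$, $\mu_b$ and $\mu_{-b}$ be the averages over all boxes, over block $b$, and over the other blocks.

For $\sigma\in\{-1,1\}^J$ and $0<p\le\min\{\alpha\gamma^s,1/B\}$, let $P_{b,\sigma}$ have marginal $p\mu_b+(1-p)\mu_{-b}$ and the CCP function of Lemma B.1(i). It satisfies (3) for all $t>0$, so it belongs to $\mathcal P$. If the $\mu_{b,a}$ are uniform, it belongs to $\mathcal P_{\Lambda_0}$. For $\{-1,1\}$-valued $f$,
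$$\sum_a\sigma_a\int f\,d\mu_{b,a}=J\Big(1-\frac{2\,\mathcal E_{P_{b,\sigma}}(f)}{\gamma p}\Big).\tag{B.2}$$

To a list of observations we attach the signed measure $\nu=\sum_iY_i\delta_{X_i}$, and we write $\langle f,\nu\rangle=\int f\,d\nu$. A penalized 0-1 ERM maximizes $\langle f,\nu\rangle-\pi(f)$ for some fixed $\pi:\mathcal F\to[0,\infty)$. We use two elementary facts about labels that are fair signs independent of the inputs.

**(S1)** The signs of the label sums over disjoint sets, with zero sums decided by fair coins, are independent fair signs. They are independent of the absolute values of the sums. Indeed, flipping all labels in one set, together with its coin, preserves the law.

**(S2)** If the label sum $Z$ over a set has $\mathbb EZ^2=\lambda\ge1$, then $\mathbb E|Z|\ge\sqrt\lambda/2$. Indeed, $\mathbb EZ^4\le\lambda+3\lambda^2\le4\lambda^2$, and Hölder's inequality gives $\lambda^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4$.

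**Lemma B.2.** *Let $c_0=(100(1+C_0))^{-2}$, and suppose that*
$$J\ge10^4,\qquad k\le n,\qquad pB^2\le c_0,\qquad n\gamma^2p^2B\le c_0J.\tag{B.3}$$
*Let $\mathcal F$ have VC dimension at most $k$ on the support of $\mu$. Suppose that, for independent $X_i'\sim\mu$ and fair signs $\epsilon_i$,*
$$\mathbb E\sup_{f\in\mathcal F}\sum_{i\le n'}\epsilon_if(X'_i)\le\frac{\sqrt{kn'}}{10}\qquad\text{for all }n'\ge n.\tag{B.4}$$
*Then every penalized 0-1 ERM over $\mathcal F$ has expected excess risk at least $\gamma p/4$ under some $P_{b,\sigma}$.*

*Proof.* Suppose not. Take an infinite i.i.d. sequence $(X_i',\epsilon_i)$ as in (B.4). Let $\nu$ be the signed measure of its first
$$n'=\lceil n(1-p)B/(B-1)\rceil\ge n$$
terms. Let $\nu_b$ be the restriction of $\nu$ to block $b$, and put $\nu_{-b}=\nu-\nu_b$. Define
$$h(\cdot)=\sup_{f\in\mathcal F}[\langle f,\cdot\rangle-\pi(f)],\qquad u=\sqrt{Jn'/B}.$$
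For every $f\in\mathcal F$ we have $\sum_bh(\nu_{-b})\ge B[\langle f,\nu\rangle-\pi(f)]-\langle f,\nu\rangle$. Hence, by (B.4),
$$\sum_b\mathbb E[h(\nu)-h(\nu_{-b})]\le\mathbb E\sup_f\langle f,\nu\rangle\le Bu/10.\tag{B.5}$$
We show that each term on the left is at least $u/8$.

*Step 1: a coupling.* Fix $b$, and let $\sigma_a$ be the sign of $\nu(C_{b,a})$ as in (S1). Draw $M\sim\mathrm{Bin}(n,p)$ independently. Take the first $n-M$ terms of the infinite sequence that lie outside block $b$. Add $M$ fresh observations from $P_{b,\sigma}$ conditioned on block $b$, and permute the list at random. Let $\hat f$ be the estimator computed from this list.

The subsequence outside block $b$ is i.i.d. and independent of $(\nu_b,\sigma)$. So, given $\sigma$, the list is an i.i.d. sample from $P_{b,\sigma}$, and $\hat f$ is independent of $\nu_b$.

*Step 2: $\hat f$ fits the noise in block $b$.* By (S1) and (S2),
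$$\mathbb E[\nu_b\mid\sigma]=v\sum_a\sigma_a\mu_{b,a},\qquad v=\mathbb E|\nu(C_{b,a})|\ge\tfrac12\sqrt{n'/k}.$$
The conditional independence, (B.2) and our supposition give
$$\mathbb E\langle\hat f,\nu_b\rangle\ge vJ/2\ge u/4.$$

*Step 3: $\hat f$ is nearly optimal on the other blocks.* The signed measure of the list is $\nu_{-b}+\zeta+\xi$. Here $\xi$ comes from the fresh observations, and $\zeta$ adds or removes $|n-M-M'|$ terms, where $M'\sim\mathrm{Bin}(n',1-1/B)$ is the number of terms in $\nu_{-b}$. The means of $n-M$ and $M'$ differ by at most $1$. Thus the total variation norm of $\zeta$ satisfies
$$\mathbb E\|\zeta\|\le1+\sqrt{np}+\sqrt{n'/B}\le3u/\sqrt J\le0.03\,u.$$
A fresh label in $C_{b,a}$ can be generated as $\sigma_a$ with probability $\gamma$, and as a fair sign otherwise. By (F4) and (B.3),
$$\mathbb E\sup_f|\langle f,\xi\rangle|\le\gamma np+C_0\sqrt{knp}\le(1+C_0)\sqrt{c_0}\,u=0.01\,u.$$
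Optimality of $\hat f$ gives
$$\langle\hat f,\nu_{-b}\rangle-\pi(\hat f)\ge h(\nu_{-b})-2\|\zeta\|-2\sup_f|\langle f,\xi\rangle|.$$

Finally, $h(\nu)\ge\langle\hat f,\nu_b\rangle+\langle\hat f,\nu_{-b}\rangle-\pi(\hat f)$. Steps 2 and 3 yield
$$\mathbb E[h(\nu)-h(\nu_{-b})]\ge(0.25-0.08)\,u>u/8,$$
which contradicts (B.5). ∎

### B.5 Proof of Theorem 5

Apply Lemma B.1 with
$$\gamma=n^{-1/(2+s+\rho+\theta)},\qquad R=1+\lfloor\gamma^{-\theta/m}\rfloor,$$
and put $p=c\gamma^s$ for a small constant $c\le\alpha$. Then $\gamma^{-\theta}\le B\le2^m\gamma^{-\theta}$, and
$$pB^2\le4^mc\,\gamma^{s-2\theta},\qquad n\gamma^2p^2B/J\le2^mc^2\gamma^{s-2\theta}.$$
Since $2\theta\le s$, condition (B.3) holds for small $c$ and large $n$.

Let the $\mu_{b,a}$ be the point masses at the centres $z_1,\dots,z_k$ of the boxes. Identify signed measures on these points with vectors in $\mathbb R^k$. Given any class $\mathcal F$, put
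$$h(t)=\max_{f\in\mathcal F}\sum_{i=1}^kt_if(z_i),\qquad\mathfrak r=\frac1k\,\mathbb E\,h(\epsilon_1,\dots,\epsilon_k).$$

*Case 1: $\mathfrak r\le1/100$.* We verify (B.4). Let $\nu\in\mathbb R^k$ be the vector of label sums there, and put $\lambda=\mathbb E\nu_i^2=n'/k$. The map $t\mapsto\mathbb Eh(\epsilon_1t_1,\dots,\epsilon_kt_k)$ is convex and even in each coordinate. It is therefore nondecreasing in each $|t_i|$. Truncate $|\nu_i|$ at $5\sqrt\lambda$, and use (S1) and $(t-a)_+\le t^2/(4a)$. This gives
$$\mathbb Eh(\nu)\le5\sqrt\lambda\,k\mathfrak r+\frac{k\lambda}{20\sqrt\lambda}\le\frac{\sqrt{kn'}}{10}.$$
The VC dimension on $k$ points is at most $k$. By Lemma B.2, the worst-case risk is at least $\gamma p/4$.

*Case 2: $\mathfrak r>1/100$.* Let $P$ put mass $p/k$ on each of $z_1,\dots,z_k$ and mass $1-p$ on $z_0$, with the CCP function of Lemma B.1(ii). Then $P\in\mathcal P$. Let $\nu\in\mathbb R^k$ be the label sums at $z_1,\dots,z_k$, and let $\nu_0$ be the sum at $z_0$. Among the maximizers of $\langle f,\nu\rangle$, choose one, $\tilde f$, with the fewest values $-1$ on $z_1,\dots,z_k$. Make this choice as a function of $\nu$ alone, and let $w(\nu)$ be that number of values.

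Given $\nu$, the variable $\nu_0$ is symmetric. So $\nu_0\tilde f(z_0)\ge0$ with conditional probability at least $1/2$. On this event every ERM satisfies
$$\langle\hat f_n,\nu\rangle\ge\langle\tilde f,\nu\rangle+\nu_0\big(\tilde f(z_0)-\hat f_n(z_0)\big)\ge h(\nu),$$
so it misclassifies at least $w(\nu)$ of the points. Therefore
$$\mathbb E\,\mathcal E_P(\hat f_n)\ge\frac{\gamma p}{2k}\,\mathbb E\,w(\nu).\tag{B.6}$$

Generate each label at $z_1,\dots,z_k$ as $+1$ with probability $\gamma$, and as a fair sign otherwise. Write $\nu=\xi+\zeta$, where $\xi$ collects the fair signs. Then $\mathbb E\|\zeta\|_1=\gamma np$, and
$$\lambda:=\mathbb E\xi_i^2=(1-\gamma)np/k$$
satisfies $\lambda\to\infty$ and $\gamma^2\lambda\le c$. By (S1), Jensen's inequality and (S2),
$$\mathbb Eh(\xi)\ge k\mathfrak r\,\mathbb E|\xi_1|\ge k\sqrt\lambda/200.$$
For $\gamma\le1/2$ and $c\le1600^{-2}$ we also have $2\mathbb E\|\zeta\|_1\le4\gamma k\lambda\le k\sqrt\lambda/400$. Optimality of $\tilde f$ and the Cauchy–Schwarz inequality give
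$$h(\xi)-2\|\zeta\|_1\le\langle\tilde f,\xi\rangle\le\sum_i\xi_i+2\sqrt{w(\nu)}\,\|\xi\|_2.$$
Taking expectations, $k\sqrt\lambda/400\le2\sqrt{k\lambda\,\mathbb Ew(\nu)}$. Hence $\mathbb Ew(\nu)\ge k/800^2$, and (B.6) is at least a constant times $\gamma p$.

In both cases the worst-case risk is $\gtrsim\gamma^{1+s}$, which is the stated lower bound. If $\kappa\ge s/2$, sharpness follows from Theorem 4(i) with $V=V_+$. If $\kappa<s/2$, $\beta\le1$ and $m=d-d_*$, then $\rho+\theta=d/\beta_*$, and it follows from Theorem 4(ii). ∎

*The truncated hinge loss.* Let $\mathcal C$ be closed under $f\mapsto af+b$ for $a>0$ and $b\in\mathbb R$. Let $\hat f$ minimize the empirical hinge risk of $T_1\circ f$. Then it maximizes $\langle T_1\circ f,\nu\rangle$, where $\nu$ is the signed measure of the sample. For each $f\in\mathcal C$, some $T_1\circ(af+b)$ equals $\operatorname{sgn}f$ on the sample. Hence
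$$\langle\operatorname{sgn}f,\nu\rangle\le\langle T_1\circ\hat f,\nu\rangle\qquad(f\in\mathcal C).$$
Since $T_1(t)=\frac12\int_{-1}^1\operatorname{sgn}(t-u)\,du$, equality holds for $f=\hat f-u$ and almost every $u\in[-1,1]$. Taking such a $u<0$ close to $0$ shows that $\operatorname{sgn}\hat f$ is a 0-1 ERM over $\operatorname{sgn}\circ\,\mathcal C$. So Theorem 5 applies to it.

### B.6 Proof of Theorem 6

The upper bound is Theorem 4(i). The third term of (5) is a lower bound by Theorem 5, and it is needed only for $V>V_+$. For the other two terms let the $\mu_{b,a}$ be uniform, so that all distributions lie in $\mathcal P_{\Lambda_0}$. Let $\mathcal F$ have VC dimension at most $V$.

*The range $V\le V_-$.* Take $\gamma=(4C_0^2V)^{-1/\rho}$, $R=2$ and $p=(\alpha\wedge2^{-m})\gamma^s$. For uniformly random $\sigma$, Jensen's inequality and (F4) give
$$\mathbb E\sup_f\sum_a\sigma_a\int f\,d\mu_{1,a}\le C_0\sqrt{VJ}\le J/2.$$
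By (B.2), there is a $\sigma$ for which every $f\in\mathcal F$ has $\mathcal E_{P_{1,\sigma}}(f)\ge\gamma p/4\asymp V^{-(1+s)/\rho}$.

*The range $V_-\le V\le V_+$.* Put $\gamma_0=(nV)^{-1/(2(1+s+\rho))}$. This range is equivalent to $1\le V\gamma_0^\rho\le\gamma_0^{-s/2}$. Take
$$\gamma=(10C_0)^{-2/\rho}\gamma_0,\qquad R=1+\lfloor(V\gamma_0^\rho)^{1/m}\rfloor,\qquad p=c\gamma^s.$$
Since $\kappa\ge s/2$, this $R$ is admissible in Lemma B.1. Also $k\ge100C_0^2V$, so (F4) gives (B.4). Finally,
$$J\to\infty,\qquad k\asymp V=o(n),\qquad pB^2\lesssim c,\qquad\frac{n\gamma^2p^2B}J\asymp c^2nV\gamma^{2(1+s+\rho)}\asymp c^2.$$
Thus (B.3) holds for a small constant $c$. Lemma B.2 gives the lower bound $\gamma p/4\asymp\gamma_0^{1+s}$.

Both arguments allow a penalty. ∎

### B.7 Proof of Theorem 7

We may assume that $\delta$ is so small that $\rho+2\delta<\min\{1/2,\kappa\}$. Put
$$\varepsilon=n^{-1/(2+s+\rho)},\quad\gamma=\varepsilon^{1/2},\quad k=\lceil\varepsilon^{-\rho-\delta}\rceil,\quad p=\varepsilon^{(1+s)/2+\rho+\delta}.$$
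The VC dimension of $\operatorname{sgn}\circ\,\mathcal C_n$ is $o(k)$, and
$$p=o(\gamma^s),\qquad kp=o(1),\qquad\sqrt{kn}=o(np),\qquad\gamma np=o\big(\sqrt{n/k}\big).$$
So we can choose $t_n$ with $\gamma np+\sqrt{np}=o(t_n)$ and $t_n=o(\sqrt{n/k})$.

Lemma B.1 with $R=1+\lfloor\gamma^{-\kappa/m}\rfloor$ provides at least $\gamma^{-\rho-\kappa}\ge k$ boxes. Let $z_1,\dots,z_k$ be the centres of $k$ of them. Let $P_0$ have fair labels, mass $1/2$ at $z_0$, and mass $1/(2k)$ at each other point. Obtain $P_i^\pm$ from $P_0$ by lowering the mass of $z_i$ to $p$, moving the surplus to $z_0$, and setting $f_P(z_i)=\pm\gamma$. By Lemma B.1(i), $P_i^\pm\in\mathcal P$.

Suppose that the risk is at most $\gamma p/100$ under every $P_i^\pm$. We derive a contradiction for large $n$, which proves the bound. Let $\nu\in\mathbb Z^{k+1}$ be the vector of label sums, and let $\nu_{-i}$ be this vector without its $i$th coordinate. All $o(1)$ terms are uniform in $i$.

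*Step 1: the problem is linear.* Let $n_l^\pm$ count the labels $\pm1$ at $z_l$. Under each of these distributions, every count is binomial with mean at least $np/4$. Also $\mathbb E\|\nu\|_1\le\sqrt{(k+1)n}+\gamma np=o(np)$. By the Chernoff and Markov inequalities, with probability $1-o(1)$,
$$\min_{l}\,(n_l^+\wedge n_l^-)>\|\nu\|_1.\tag{B.7}$$

The function $t\mapsto\sum_j\min\{tY_j\hat f_n(X_j),1\}$ on $[0,1]$ is maximal at $t=1$, so its left derivative there is nonnegative. A point with $|\hat f_n(z_l)|\le1$ contributes at most $|\nu_l|$ to this derivative. A point with $|\hat f_n(z_l)|>1$ contributes at most $-(n_l^+\wedge n_l^-)$. Under (B.7) the second kind cannot occur. The vector $(\hat f_n(z_l))_l$ then maximizes $\langle u,\nu\rangle$ over the fixed set
$$\mathcal B=\{(f(z_l))_{l=0}^k:f\in\mathcal C_n\}\cap[-1,1]^{k+1}.$$

*Step 2: monotonicity.* Write $(t,w)$ for the vector with $i$th coordinate $t$ and other coordinates $w$. Let $A_i^\pm$ be the set of $w$ for which, for some $|t|\le t_n$, some maximizer $u\in\mathcal B$ at $(t,w)$ has $\operatorname{sgn}u_i=\pm1$. Under $P_i^\pm$ we have $|\nu_i|\le t_n$ with probability $1-o(1)$. By Step 1 and our supposition,
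$$P_i^\pm(\nu_{-i}\notin A_i^\pm)\le0.01+o(1).$$
Maximizers $u$ at $(t,w)$ and $u'$ at $(t',w)$ satisfy $(u_i-u_i')(t-t')\ge0$. Hence, if $w\in A_i^+\cap A_i^-$ and $|t'|>t_n$, every maximizer at $(t',w)$ has $\operatorname{sgn}u_i'=\operatorname{sgn}t'$.

*Step 3: change of distribution.* We claim that, uniformly in the set $E$,
$$P_0(\nu_{-i}\in E)\le3P_i^\pm(\nu_{-i}\in E)+o(1).\tag{B.8}$$
Draw a sample from $P_0$, with $N_l$ observations at $z_l$. Keep each observation at $z_i$ with probability $2kp$, and redraw its label with mean $\pm\gamma$. Move the other $M$ observations at $z_i$ to $z_0$, with fresh fair labels. The result is a sample from $P_i^\pm$, and only the coordinate $\nu_0$ of $\nu_{-i}$ has changed.

With probability $1-o(1)$, $N_0\ge n/4$ and $n/(4k)\le N_i\le n/k$. Given such a sample, $M$ is even with probability $(1+(4kp-1)^{N_i})/2\ge1/3$. By unimodality, shifting a sum of $N_0$ fair signs by $2$ changes its law by at most $N_0^{-1/2}$ in total variation. So, for even $M$, sums of $N_0$ and $N_0+M$ fair signs are within total variation $\sqrt{M/N_0}\le2/\sqrt k$. Conditioning on the original inputs, on $M$ and on the labels outside $z_0$ proves (B.8).

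*Step 4: conclusion.* Under $P_0$ we have $|\nu_i|>t_n$ with probability $1-o(1)$. Let $\sigma_i$ be the sign of $\nu_i$ as in (S1). Steps 1–3 give
$$P_0\big(\operatorname{sgn}\hat f_n(z_i)\ne\sigma_i\big)\le0.06+o(1).$$
Thus $\mathbb E\sum_{i=1}^k\sigma_i\operatorname{sgn}\hat f_n(z_i)\ge(0.88-o(1))k$. The $\sigma_i$ are independent fair signs, so (F4) bounds this expectation by $o(k)$. This is the contradiction.

It remains to check the classes $\mathcal F^{\mathbf{NN}}(G,N,S,b)$ of [17, Theorem 2]. They have $G=O(\log n)$ and $N,S=O(n^{\rho/(2+s+\rho)}\log n)$. Scaling the output layer by a number in $[0,1]$ preserves them. Each is a union of $\exp(O(S\log n))$ classes with a fixed graph. By (F5) and Sauer's lemma [5], the VC dimension of their signs is $O(SG\log n)$, as required. ∎
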